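# The Price of an Unknown Diagonal for Finding Sparse Zeros of Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the evaluations needed to approximate the $k$-sparse zero of an operator having the *Restricted Diagonal Property* of Dupé and Anthoine. On sparse vectors, such an operator differs by an $\alpha$-Lipschitz map from an unknown diagonal operator with entries of modulus at least one. For the property of order $3k$ and any fixed $0<\alpha<1/3$, the best deterministic algorithm reaches relative error $\varepsilon\le1/2$ in $\log_\varphi\log k+\Theta(\log(1/\varepsilon))$ evaluations, up to an additive constant, where $\varphi$ is the golden ratio. When the support is known, this holds for any fixed $0<\alpha<1$. The doubly logarithmic term is already forced by symmetric positive definite linear systems, and its base becomes $1+\sqrt2$ in the energy norm. Randomization removes this term when evaluations are exact, but not when the value at $x$ may be wrong by a fixed fraction of $\|x\|$.

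**Keywords:** sparse zero-finding; greedy algorithm; oracle complexity; lower bound; diagonal preconditioning.

## 1 Introduction

### 1.1 Motivations

Greedy methods for sparse problems are attractive because their number of iterations does not grow with the dimension. When the problem is given by an expensive non-linear operator $\mathbf T$, the more relevant cost is the number of evaluations of $\mathbf T$.

Dupé and Anthoine (2017) extended four greedy algorithms to the search for sparse zeros of operators. Their Restricted Diagonal Property (RDP) asks that the sparse increments of $\mathbf T$ be close to those of a diagonal operator. This diagonal is unknown, and its entries may be arbitrarily large and of either sign.

Their guarantees are of two kinds. For a small RDP constant, Generalized Subspace Pursuit (GSP) and Generalized CoSaMP (GCoSaMP) halve the distance to a sparse zero at each iteration, whatever the diagonal. However, each iteration solves a non-linear system of order $k$ exactly. Generalized Iterative Hard Thresholding (GIHT) uses one evaluation per iteration, but is analyzed only when the diagonal is the identity. The authors suggest that these are different classes of methods, and propose to study which schemes share the invariance of the first class.

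This raises three questions. 1) Can a deterministic method with boundedly many evaluations per iteration match the guarantee of GSP? 2) If not, what does the unknown diagonal cost? 3) Does randomization help?

The first answer is negative, however small the RDP constant. For constants below $1/3$, the cost is $\log_\varphi\log k$ evaluations, with leading constant one, and it is paid only once. After that, a method invariant under sign changes converges linearly without any exact solve. If evaluations are exact, four random ones can replace the initial expense.

### 1.2 State-of-the-art

Our greedy loop descends from CoSaMP (Needell and Tropp, 2009) and Subspace Pursuit (Dai and Milenkovic, 2009). For sparse minimization, the guarantees of Bahmani et al. (2013), Liu and Barber (2018) and Axiotis and Sviridenko (2022) depend on a restricted condition number, which the RDP leaves unbounded.

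A positive definite system of condition number $\kappa$ requires, in high dimension, of order $\sqrt\kappa\log(1/\varepsilon)$ matrix-vector products. This is due to Nemirovsky and Yudin (1983) for deterministic methods and to Dereziński et al. (2026) for randomized ones. These bounds rest on hiding the eigenbasis and do not apply near a diagonal matrix. We borrow from Nemirovsky and Yudin the principle of a resisting oracle, which builds the instance while answering.

Estimating a diagonal from random products goes back to Bekas et al. (2007), with sharp bounds by Dharangutte and Musco (2023) and Amsel et al. (2026). Our randomized step adapts this idea to non-linear maps. Kunstner et al. (2023) search deterministically for a diagonal preconditioner of a general smooth strongly convex function, with a bound on the number of backtracking steps that is linear in the dimension.

Our inner iteration is a coordinatewise form of the method of Steffensen (1933). Diagonal secant methods are well established (Waziri et al., 2012; Mohammad et al., 2021), and the information carried by one secant pair is studied in arXiv:2612.36227. We know of no earlier doubly logarithmic bound, upper or lower, for nearly diagonal systems, even linear ones.

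### 1.3 Problem Formulation

We use the following notation.

- $\mathcal H$ is a real separable Hilbert space with orthonormal basis $(e_i)$. Its dimension is at least $k\ge2$ and may be infinite.
- $\mathcal H_{\mathcal S}=\operatorname{span}\{e_i:i\in\mathcal S\}$, and $x_{|\mathcal S}$ is the projection of $x$ on it. For finite $\mathcal S$, $\mathbf 1_{\mathcal S}=\sum_{i\in\mathcal S}e_i$.
- $x_{|k}$ keeps the $k$ entries of largest modulus, ties being broken by index.
- Products, quotients, powers and moduli of vectors are taken entrywise. Quotients by a vector $g$ are taken only on $\operatorname{supp}(g)$, and multiples of $g$ vanish elsewhere.
- $\kappa\in[2,\infty]$ bounds the unknown diagonal, and $n=\min(k,\kappa)$. The setting of Dupé and Anthoine is $\kappa=\infty$.
- $\theta\in[0,1)$ selects the norm in which errors are measured (Section 3). The Euclidean norm is $\theta=0$.

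Writing $\log$ for $\log_2$, set
$$\sigma=\frac1{1-\theta},\qquad \varphi=\frac{\sigma+\sqrt{\sigma^2+4}}2,\qquad L_\theta(n)=\log_\varphi\log n .$$
Thus $\varphi^2=\sigma\varphi+1$. The number $\varphi$ is the golden ratio for $\theta=0$ and equals $1+\sqrt2$ for $\theta=1/2$.

The problem is:
$$\text{Find }x^\star\in\mathcal H\text{ s.t. }\mathbf T(x^\star)=0\text{ and }\|x^\star\|_0\le k.\tag{P}$$
An algorithm may evaluate $\mathbf T$ at adaptively chosen points, sparse or not, and has no other access to it. The case $\dim\mathcal H=k$ is that of a known support. It is the type of subproblem that GSP and GCoSaMP solve exactly.

### 1.4 Paper Organization

Section 2 describes the algorithm, and Section 3 recalls the RDP and defines the cost. The results are stated in Section 4 and proved in Section 5, with two arguments deferred to the appendices. Section 6 treats linear systems.

## 2 A Greedy Algorithm without Exact Solves

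### 2.1 Algorithms

The first two routines work on a finite set $\mathcal S$, with $\mathbf F(z)=\mathbf T(z)_{|\mathcal S}$ for $z\in\mathcal H_{\mathcal S}$. Let $\psi(t)=t/\max(1,t^2)$, a safeguarded reciprocal.

**Algorithm 1** Secant step

> **Require:** $\mathcal S$, $z\in\mathcal H_{\mathcal S}$.
>
> 1. $g\leftarrow\mathbf F(z)$.
> 2. $\hat d\leftarrow(\mathbf F(z+|g|)-g)/|g|$.
>
> **Output:** $z-g\,\psi(\hat d)$.

For the second routine, let $q=1+\lfloor L_\theta(n)\rfloor$ and $s_t=32^{-\varphi^{q+2-t}}$ for $1\le t\le q+2$. This sequence increases, and
$$s_t=s_{t+1}^\sigma s_{t+2},\qquad s_1\le\frac1{2n},\qquad s_{q+2}=\frac1{32}.\tag{1}$$

**Algorithm 2** Start-up

> **Require:** $\mathcal S$ with at most $k$ elements, $g=\mathbf F(0)$.
>
> **Initialization:** $h\leftarrow0$ if $\kappa\le k$, and $h\leftarrow|\mathbf F(\mathbf 1_{\mathcal S})-g|$ otherwise. Then $w^1\leftarrow\max(h,s_1^{-\sigma})^{-1/\sigma}$.
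>
> **for** $t=1,\dots,q$:
>
> 1. $a^t\leftarrow(\mathbf F(|g|w^t)-g)/|g|$.
> 2. Call $i$ *accepted* if $|a^t_i|\ge8s_{t+2}$.
> 3. $w_i^{t+1}\leftarrow(w_i^t/|a_i^t|)^{1/\sigma}$ if $i$ is accepted, and $w_i^{t+1}\leftarrow s_{t+1}$ otherwise.
>
> **Output:** $z$, where $z_i=-g_iw_i^q/a_i^q$ if $i$ is accepted at time $q$, and $z_i=0$ otherwise.

For a $k$-sparse $x$, let $\mathcal G(x)$ consist of the $k$ indices outside $\operatorname{supp}(x)$ where $|\mathbf T(x)|$ is largest, or of all such indices if fewer remain. Let $\mathcal S(x)=\operatorname{supp}(x)\cup\mathcal G(x)$.

**Algorithm 3** Secant Pursuit

> **Require:** integers $J$ and $N$.
>
> **Initialization:** $b^0\leftarrow$ output of Algorithm 2 on $\mathcal S(0)$.
>
> **for** $t=0,\dots,N-1$:
>
> 1. $x\leftarrow b^t_{|k}$ and $\mathcal S\leftarrow\mathcal S(x)$.
> 2. $b^{t+1}\leftarrow$ result of $J$ secant steps on $\mathcal S$, starting from $b^t_{|\mathcal S}$.
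>
> **Output:** $b^N$.

Secant Pursuit uses at most $L_\theta(n)+3+(2J+1)N$ evaluations, all at $2k$-sparse points. As with GSP, its iterates do not change if some coordinates of $\mathbf T$ are multiplied by $-1$.

### 2.2 Why is a start-up needed?

A secant step reduces the residual by a fixed factor. But $\|\mathbf T(0)\|$ may be as large as $\kappa\|x^\star\|$, so this alone gives no bound on the relative error when $\kappa=\infty$.

An evaluation measures a diagonal entry well only where the evaluation point carries enough of its mass. The point should therefore resemble the solution, which is unknown. Algorithm 2 trusts strong responses and gives the other coordinates a common weight $s_t$, which it raises gradually. A false estimate accepted at one step is exposed only at the next. This delay produces the two-step recurrence (1), and the lower bound shows that it cannot be avoided.

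## 3 The Restricted Diagonal Property and Its Cost

**Definition 1** (Dupé and Anthoine, 2017). *$\mathbf T$ has the RDP of order $s$ with constant $\alpha$ if, for every $\mathcal S$ with at most $s$ elements, some diagonal operator $\mathbf D_{\mathcal S}$ with entries $|d_i^{\mathcal S}|\ge1$ satisfies*
$$\|\mathbf T(x)-\mathbf T(y)-\mathbf D_{\mathcal S}(x-y)\|\le\alpha\|x-y\|\qquad(x,y\in\mathcal H_{\mathcal S}).\tag{2}$$
*The property is* uniform *if $\mathbf D_{\mathcal S}$ does not depend on $\mathcal S$.*

We say that it holds *with bound $\kappa$* if also $|d_i^{\mathcal S}|\le\kappa$ for all $i\in\mathcal S$. Throughout, $\alpha<1$ and $\mathbf T$ itself satisfies (2). The theorems on GSP and GCoSaMP allow (2) to hold for a multiple $\rho\mathbf T$ instead. In that case our upper bounds require $\rho$ to be known.

For $0\le\theta\le1$, define
$$\|x\|_{[\theta]}^2=\sum_i|d_i^{\{i\}}|^{2\theta}x_i^2 .$$
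These norms increase with $\theta$. The value $\theta=0$ measures distance, $\theta=1/2$ energy, and $\theta=1$ the residual.

**Remark 2.** Taking $x=e_i$ and $y=0$ in (2) gives $|d_i^{\mathcal S}-d_i^{\mathcal S'}|\le2\alpha$ for $i\in\mathcal S\cap\mathcal S'$. The two moduli thus differ by a factor of at most $3$. On $\mathcal H_{\mathcal S}$, the norms above may be computed with $\mathbf D_{\mathcal S}$, up to this factor.

**Definition 3** (Cost). *$Q_\theta(k,\kappa,\alpha,\varepsilon)$ is the least number of evaluations with which a deterministic algorithm, given these parameters, returns $\hat x$ such that*
$$\|\hat x-x^\star\|_{[\theta]}\le\varepsilon\|x^\star\|_{[\theta]}.\tag{3}$$
*This is required for every $\mathbf T$ with a $k$-sparse zero $x^\star$, and every family $(\mathbf D_{\mathcal S})$ for which $\mathbf T$ has the RDP of order $3k$ with constant $\alpha$ and bound $\kappa$.*

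## 4 Theoretical Guarantees

### 4.1 The number of evaluations

**Theorem 4.** *Fix $\theta\in[0,1)$ and $0<\alpha<1/3$. There are $c,C>0$, depending only on $\theta$ and $\alpha$, such that for all $k\ge2$, $\kappa\in[2,\infty]$ and $0<\varepsilon\le1/2$, with $n=\min(k,\kappa)$,*
$$L_\theta(n)+c\log\frac1\varepsilon-C\ \le\ Q_\theta(k,\kappa,\alpha,\varepsilon)\ \le\ L_\theta(n)+C\log\frac1\varepsilon .$$
*If $\dim\mathcal H=k$, the same holds for every fixed $0<\alpha<1$.*

The term $L_\theta(n)$ does not depend on $\alpha$. Yet for $\alpha=0$ and a known support, evaluating at $0$ and at the all-ones vector determines $x^\star$ exactly.

### 4.2 Lower bound

In the next statement the algorithm works in *rounds*, each consisting of at most $P$ simultaneous evaluations.

**Theorem 5.** *For each $\theta\in[0,1)$ there is $C_\theta$ with the following property. Let $0<\beta\le1/12$, let $P\ge1$ and $q\ge0$ be integers, set $R=\lceil25P/\beta^2\rceil$, and assume*
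$$n\ge R^{C_\theta(\varphi^q-1)}.\tag{4}$$
*For every deterministic algorithm there is an operator $\mathbf T(x)=\mathbf Ax-g$ such that:*

1. *$\mathbf A$ is self-adjoint and $\|\mathbf A-\mathbf D\|\le\beta$, for a diagonal $\mathbf D$ with entries in $[1,\kappa]$;*
2. *the zero $x^\star$ of $\mathbf T$ is $k$-sparse, and $\|x^\star\|_{[\theta]}\le1+3\beta$ for the norm defined by $\mathbf D$;*
3. *every point $x$ evaluated in the first $q$ rounds satisfies $\|x-x^\star\|\ge1-4\beta$.*

*The vector $g$ does not depend on the algorithm.*

Treat the output as one more evaluation point. Since $1-4\beta>(1+3\beta)/2$, reaching (3) with $\varepsilon=1/2$ takes at least $q$ rounds. Hence it takes at least
$$\log_\varphi\frac{\log n}{\log 2P}-C(\theta,\beta)$$
rounds. Even polylogarithmically many parallel evaluations leave the leading term unchanged.

These operators have the uniform RDP of every order with constant $\beta$. They therefore satisfy the hypotheses of Theorems 11 and 12 of Dupé and Anthoine (2017), by which GSP and GCoSaMP have error at most $2^{-N}\|x^\star\|$ after $N$ iterations. No deterministic method with boundedly many evaluations per iteration has such a bound uniformly in $k$, even with a slower rate and a constant in front. In particular, no modification of GIHT of this kind extends its guarantee to a general diagonal.

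### 4.3 Error bounds

**Theorem 6.** *Let $\theta\in[0,1)$, $0<\alpha<1/3$ and*
$$\gamma_0:=\frac{2\sqrt2\,\alpha}{\sqrt{1-\alpha^2}}<\gamma<1 .$$
*There are $J$ and $C$, depending only on $\theta,\alpha,\gamma$, such that the following holds. If $\mathbf T$ has the RDP of order $3k$ with constant $\alpha$ and bound $\kappa$, then for every $k$-sparse vector $x^\star$, Secant Pursuit satisfies*
$$\|b^N-x^\star\|_{[1]}\le C\gamma^N\|x^\star\|_{[\theta]}+C\|\mathbf T(x^\star)_{|2k}\|.\tag{5}$$

Here $x^\star$ need not be a zero. The last term is, up to its constant, the incompressible error in the bound for GSP. The $k$-sparse vector $b^N_{|k}$ has at most twice the Euclidean error of $b^N$.

Dupé and Anthoine assume $\alpha\le0.139\ldots$ at order $3k$ for GSP, and $\alpha\le0.154\ldots$ at order $4k$ for GCoSaMP. In both cases $\gamma_0<0.45$, so their rate $\gamma=1/2$ is kept.

**Theorem 7** (Randomization).

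1. *Under the hypotheses of Theorem 6, Algorithm 2 can be replaced by four random evaluations, and (5) then holds in expectation. If $x^\star$ is a zero, $O(\log(1/\varepsilon))$ evaluations thus give (3) with probability $2/3$, independently of $k$ and $\kappa$.*
2. *Fix $\theta\in[0,1)$ and $0<\beta\le1/12$. Suppose that the answer at $x$ is only guaranteed to lie within $\beta\|x\|$ of $\mathbf T(x)$. Then a randomized algorithm achieving (3) for $\varepsilon=1/2$ with probability $2/3$ needs $L_\theta(n)-C(\theta,\beta)$ evaluations. This holds even for $\mathbf T(x)=\mathbf Dx-g$, with $g$ $k$-sparse and $\mathbf D$ diagonal with entries in $[1,\kappa]$.*

Theorem 7 is proved in Appendix B.

## 5 Proof

The letter $C$ denotes constants that may change from line to line. They never depend on $k$, $\kappa$, $\varepsilon$, $N$ or $\mathbf T$.

### 5.1 Proof of Theorem 5 (lower bound)

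We lower the diagonal on a nested sequence of sets that the algorithm has barely examined. The last set is a single index, which carries almost all of the solution.

**Choice of the sizes.** Let $m_0=0$, $m_1=1$ and
$$m_{j+2}=\lceil\sigma(m_{j+1}+j+1)\rceil+m_j+j+1 .$$
This sequence is strictly increasing. Since $\sigma/\varphi+1/\varphi^2=1$,
$$\frac{m_{j+2}}{\varphi^{j+2}}\le\max\Big(\frac{m_{j+1}}{\varphi^{j+1}},\frac{m_j}{\varphi^j}\Big)+\frac{(\sigma+2)(j+1)}{\varphi^{j+2}} .$$
The last terms are summable, so $m_j=O(\varphi^j)$.

For $0\le t\le q$, put $n_t=R^{m_{q-t}}$ and $\lambda_t=(R^{q-t}n_t)^{\sigma/2}$. Both sequences decrease to $n_q=\lambda_q=1$, and $n_t\le n_{t-1}/R$. By construction,
$$n_t\lambda_t^{2\theta-2}=R^{t-q}\quad(0\le t\le q),\qquad \frac{\lambda_{t-1}^2n_t}{n_{t-2}}\le R^{t-q-1}\quad(2\le t\le q).\tag{6}$$
For $C_\theta$ large enough, (4) gives $n_0\le k$ and $\lambda_0\le\kappa$.

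**Construction of the operator.** Fix a set $\mathcal S_0$ of size $n_0$ and let $g=\mathbf 1_{\mathcal S_0}$. The operators $\mathbf A$ and $\mathbf D$ will preserve $\mathcal H_{\mathcal S_0}$ and act as the identity on its orthogonal complement. We may therefore project all evaluation points on $\mathcal H_{\mathcal S_0}$ and work there.

Start with $\mathbf A_0=\mathbf D_0=\lambda_0\mathbf I$. Let $\Pi_t$ be the orthogonal projection on the span of the points of rounds $1,\dots,t$, with $\Pi_0=0$.

When the points of round $t$ arrive, $\Pi_t-\Pi_{t-1}$ is a projection of rank at most $P$. Hence $\sum_i\|(\Pi_t-\Pi_{t-1})e_i\|^2\le P$, and at least half of the indices of $\mathcal S_{t-1}$ contribute at most $2P/n_{t-1}$ each. Let $\mathcal S_t$ consist of $n_t$ of these indices. Summing over the rounds gives
$$\|\Pi_te_i\|^2\le\sum_{r=1}^t\frac{2P}{n_{r-1}}\le\frac{4P}{n_{t-1}}\qquad(i\in\mathcal S_t).\tag{7}$$

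Obtain $\mathbf D_t$ from $\mathbf D_{t-1}$ by lowering the entries on $\mathcal S_t$ from $\lambda_{t-1}$ to $\lambda_t$. With $\Delta_t=\mathbf D_t-\mathbf D_{t-1}$, set
$$\mathbf A_t=\mathbf A_{t-1}+(\mathbf I-\Pi_{t-1})\Delta_t(\mathbf I-\Pi_{t-1}),$$
and answer $\mathbf A_tx-g$ at each point $x$ of round $t$. Since $\mathbf A_t\Pi_{t-1}=\mathbf A_{t-1}\Pi_{t-1}$, all answers agree with the self-adjoint operator $\mathbf A=\mathbf A_q$. Let $\mathbf D=\mathbf D_q$.

**Distance to the diagonal.** We have
$$\mathbf D-\mathbf A=\sum_{t=2}^q\big[\Delta_t\Pi_{t-1}+\Pi_{t-1}\Delta_t(\mathbf I-\Pi_{t-1})\big].$$
Bounding the operator norm by the Frobenius norm, and then using (7) and (6),
$$\|\Delta_t\Pi_{t-1}\|^2\le\lambda_{t-1}^2\sum_{i\in\mathcal S_t}\|\Pi_{t-1}e_i\|^2\le4P\,\frac{\lambda_{t-1}^2n_t}{n_{t-2}}\le4PR^{t-q-1}.$$
Therefore $\|\mathbf A-\mathbf D\|\le4\sqrt P/(\sqrt R-1)\le\beta$, which is item 1.

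**Location of the zero.** Let $e$ be the basis vector indexed by the singleton $\mathcal S_q$, so that $\mathbf De=e$. By (6),
$$\|\mathbf D^{-1}g-e\|_{[\theta]}^2\le\sum_{t<q}n_t\lambda_t^{2\theta-2}\le\frac1{R-1}\le\beta^2.\tag{8}$$
The zero $x^\star=\mathbf A^{-1}g$ is supported in $\mathcal S_0$ and satisfies $x^\star=\mathbf D^{-1}g-\mathbf D^{-1}(\mathbf A-\mathbf D)x^\star$. Thus
$$\|x^\star-e\|_{[\theta]}\le\beta+\beta\|x^\star\|.$$
This first gives $\|x^\star\|\le2$, and then $\|x^\star-e\|_{[\theta]}\le3\beta$. Item 2 follows.

If $q\ge1$, (7) gives $\|\Pi_qe\|^2\le4P/R\le\beta^2$. Every evaluation point is thus at distance at least $1-\beta$ from $e$, and at least $1-4\beta$ from $x^\star$. For $q=0$, item 3 is empty. □

### 5.2 Two Lemmas on a Fixed Support

Here $d$ is the vector of entries of $\mathbf D_{\mathcal S}$. By (2), the map $z\mapsto\mathbf F(z)-dz$ is $\alpha$-Lipschitz on $\mathcal H_{\mathcal S}$.

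**Lemma 8** (Secant step). *The output $z^+$ of Algorithm 1 satisfies $\|\mathbf F(z^+)\|\le2\alpha\|\mathbf F(z)\|$.*

*Proof.* For real numbers $u,v$ with $|u|\ge1$,
$$|1-u\psi(v)|\le\frac{|u-v|}{\max(1,|v|)},\qquad|\psi(v)|\le\frac1{\max(1,|v|)}.\tag{9}$$
For $|v|\ge1$ both are equalities. For $|v|<1$ the second is clear, and the first follows from
$$(u-v)^2-(1-uv)^2=(u^2-1)(1-v^2)\ge0 .$$
By (2), $\|g(\hat d-d)\|\le\alpha\|g\|$. Using (2) again and then (9),
$$\|\mathbf F(z^+)\|\le\|g(1-d\,\psi(\hat d))\|+\alpha\|g\,\psi(\hat d)\|\le2\alpha\|g\|.\qquad\square$$

**Lemma 9** (Start-up). *The output $z$ of Algorithm 2 satisfies*
$$\|\mathbf F(z)\|\le24(5+32^\varphi)\,U,\qquad\text{where }U=\big\||d|^{-1/\sigma}g\big\| .$$

*Proof.* Only indices in $\operatorname{supp}(g)$ matter. Write $a^t=dw^t+\xi^t$ and $W_t=\|gw^t\|$, with $\xi^0=0$ and $W_0=0$. By (2),
$$\|g\xi^t\|\le W_t.\tag{10}$$
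Also $0<w_i^t\le s_t$ for all $t$. This holds at $t=1$, and it is preserved because $(s_t/(8s_{t+2}))^{1/\sigma}\le s_{t+1}$ by (1).

*Initialization.* In both cases of the algorithm, $\big||d_i|-h_i\big|\le n\le s_1^{-\sigma}/2$. Hence $|d_i|\le\frac32\max(h_i,s_1^{-\sigma})$, and so $W_1\le\frac32U$. Moreover,
$$w_i^1<s_1\ \Longrightarrow\ |d_i|\ge\tfrac12h_i=\tfrac12(w_i^1)^{-\sigma}.\tag{11}$$

*Growth of the weights.* We claim that, for $1\le t\le q$,
$$w_i^{t+1}\le12|d_i|^{-1/\sigma}+\tfrac14\big(|\xi_i^t|+|\xi_i^{t-1}|\big).\tag{12}$$
We drop the index $i$. Since $w^{t+1}\le s_{t+1}$, we may assume that $|\xi^t|$ and $|\xi^{t-1}|$ are at most $4s_{t+1}$, and hence at most $4s_{t+2}$.

If the index is accepted at time $t$, then $|\xi^t|\le|a^t|/2$. So $|d|w^t\le\frac32|a^t|$, which gives $w^{t+1}\le\frac32|d|^{-1/\sigma}$.

If it is not accepted, then
$$|d|w^t\le|a^t|+|\xi^t|\le12s_{t+2}<\tfrac12.\tag{13}$$
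We show that this forces $w^t=s_t$. Suppose that $w^t<s_t$. If $t\ge2$, the index was accepted at time $t-1$, so $|a^{t-1}|\ge8s_{t+1}\ge2|\xi^{t-1}|$ and
$$|d|\ge\frac{|a^{t-1}|}{2w^{t-1}}=\tfrac12(w^t)^{-\sigma}.$$
If $t=1$, the same lower bound is (11). As $w^t\le1\le\sigma$, it gives $|d|w^t\ge1/2$, contradicting (13).

Thus $w^t=s_t$. Now (13) and (1) give $|d|\le12s_{t+1}^{-\sigma}$, so $w^{t+1}=s_{t+1}\le12|d|^{-1/\sigma}$. This proves (12).

Multiplying (12) by $|g_i|$, taking norms and using (10),
$$W_{t+1}\le12U+\tfrac14(W_t+W_{t-1}).$$
By induction, $W_t\le24U$ for all $t\le q+1$.

*Residual.* If $i$ is accepted at time $q$, then $|a_i^q|\ge1/4$, so
$$|g_i+d_iz_i|=|g_i\xi_i^q/a_i^q|\le4|g_i\xi_i^q|,\qquad|z_i|=|g_i|(w_i^{q+1})^\sigma\le|g_i|w_i^{q+1}.$$
Otherwise $z_i=0$ and $|g_i|=|g_i|w_i^{q+1}/s_{q+1}=32^\varphi|g_i|w_i^{q+1}$. Hence
$$\|\mathbf F(z)\|\le\|g+dz\|+\|z\|\le4W_q+(32^\varphi+1)W_{q+1}.\qquad\square$$

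### 5.3 Proof of Theorem 6 (error bound)

Let $\mathcal K=\operatorname{supp}(x^\star)$ and $\nu=\|\mathbf T(x^\star)_{|2k}\|$.

#### 5.3.1 Analysis of the main steps

The next lemma follows Lemmas 17 and 18 of Dupé and Anthoine (2017). We additionally keep track of the norm $\|\cdot\|_{[1]}$, which is what allows the start-up to be run only once.

**Lemma 10.** *Let $x$ be $k$-sparse, $\mathcal S=\mathcal S(x)$, $z\in\mathcal H_{\mathcal S}$ and $r=\|\mathbf T(z)_{|\mathcal S}\|$. Then*
$$\|z-x^\star\|\le\tfrac12\gamma_0\|x-x^\star\|+C(r+\nu),\tag{14}$$
$$\|z-x^\star\|_{[1]}\le C(\|x-x^\star\|+r+\nu),\tag{15}$$
$$r\le C(\|(z-x^\star)_{|\mathcal S}\|_{[1]}+\|x-x^\star\|+\nu).\tag{16}$$

*Proof.* Let $\mathcal M=\mathcal K\setminus\mathcal S$ and $\mathcal G'=\mathcal G(x)\setminus\mathcal K$. If $\mathcal M$ is not empty, then $\mathcal G(x)$ has $k$ elements, so $\mathcal G'$ has at least as many as $\mathcal M$. The selection rule therefore gives $\|\mathbf T(x)_{|\mathcal M}\|\le\|\mathbf T(x)_{|\mathcal G'}\|$.

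Set $\mathbf D'=\mathbf D_{\operatorname{supp}(x)\cup\mathcal K}$ and $\zeta=\mathbf T(x)-\mathbf D'(x-x^\star)$. Then $\zeta$ equals $\mathbf T(x)$ on $\mathcal G'$ and $\mathbf T(x)+\mathbf D'x^\star$ on $\mathcal M$. These two sets are disjoint and have at most $2k$ elements together. So (2) gives
$$\|\mathbf D'x^\star_{|\mathcal M}\|\le\|\zeta_{|\mathcal M}\|+\|\zeta_{|\mathcal G'}\|\le\sqrt2\,(\alpha\|x-x^\star\|+\nu).\tag{17}$$

Next, $\mathcal S\cup\mathcal K$ has at most $3k$ elements. With $\mathbf D''=\mathbf D_{\mathcal S\cup\mathcal K}$,
$$\|\mathbf T(z)_{|\mathcal S}-\mathbf D''(z-x^\star)_{|\mathcal S}\|\le\alpha\|z-x^\star\|+\nu.\tag{18}$$
Put $E=\|z-x^\star\|$ and $m=\|x^\star_{|\mathcal M}\|$. By (18), $\|(z-x^\star)_{|\mathcal S}\|\le\alpha E+r+\nu$, and therefore
$$E-\sqrt{\alpha^2E^2+m^2}\le r+\nu .$$
As a function of $E$, the left side has slope at least $1-\alpha$ and vanishes at $m/\sqrt{1-\alpha^2}$. Thus
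$$E\le\frac m{\sqrt{1-\alpha^2}}+\frac{r+\nu}{1-\alpha},$$
and (17) yields (14).

By Remark 2,
$$\|z-x^\star\|_{[1]}\le3\|\mathbf D''(z-x^\star)_{|\mathcal S}\|+3\|\mathbf D'x^\star_{|\mathcal M}\|,$$
so (15) follows from (14), (17) and (18). Finally, (18) gives
$$r\le(3+\alpha)\|(z-x^\star)_{|\mathcal S}\|_{[1]}+\alpha m+\nu,$$
and (17) turns this into (16). □

#### 5.3.2 Recursion

Let $u_t=\|b^t-x^\star\|$ and $v_t=\|b^t-x^\star\|_{[1]}\ge u_t$. Since $x=b^t_{|k}$ is a best $k$-sparse approximation of $b^t$, we have $\|x-x^\star\|\le2u_t$.

By (16), the residual at $b^t_{|\mathcal S}$ is at most $C(v_t+\nu)$. By Lemma 8, the $J$ secant steps multiply it by at most $\delta^2$, where $\delta=(2\alpha)^{J/2}\le1$. Then (14) and (15) give
$$u_{t+1}\le\gamma_0u_t+C_1\delta^2v_t+C_1\nu,\qquad v_{t+1}\le C_1u_t+C_1\delta^2v_t+C_1\nu,$$
with $C_1$ depending only on $\alpha$. Consequently,
$$u_{t+1}+\delta v_{t+1}\le(\gamma_0+2C_1\delta)(u_t+\delta v_t)+2C_1\nu .$$
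Choose $J$ so that $\gamma_0+2C_1\delta\le\gamma$. Iterating gives
$$v_N\le C\gamma^Nv_0+C\nu.\tag{19}$$

#### 5.3.3 Error bound

It remains to bound $v_0$. Take $x=z=0$ and $\mathcal S=\mathcal S(0)$ in (18). The vector $g=\mathbf T(0)_{|\mathcal S}$ is then within $\alpha\|x^\star\|+\nu$ of $-\mathbf D''x^\star_{|\mathcal S}$. Since $1-1/\sigma=\theta$, Remark 2 gives
$$U\le C(\|x^\star\|_{[\theta]}+\nu).\tag{20}$$
Lemma 9 and (15), applied with $x=0$ and $z=b^0$, now yield $v_0\le C(\|x^\star\|_{[\theta]}+\nu)$. Together with (19), this is (5). □

### 5.4 Proof of Theorem 4 (number of evaluations)

**Upper bound.** For $\alpha<1/3$, apply Theorem 6 with $\mathbf T(x^\star)=0$ and $N=O(\log(1/\varepsilon))$.

Now let $\dim\mathcal H=k$ and $\alpha<1$, and let $\mathcal S$ contain all indices. Since $\|\mathbf T(0)+\mathbf D_{\mathcal S}x^\star\|\le\alpha\|x^\star\|$, we again have $U\le C\|x^\star\|_{[\theta]}$. So Algorithm 2 returns a point with residual at most $C\|x^\star\|_{[\theta]}$. Lemma 12 in Appendix A reduces the residual by a fixed factor with boundedly many evaluations. We apply it $O(\log(1/\varepsilon))$ times and conclude by Remark 2, because (2) gives
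$$(1-\alpha)\|\mathbf D_{\mathcal S}(z-x^\star)\|\le\|\mathbf T(z)\| .$$

**Lower bound.** Let $0<\alpha<1$, and consider an algorithm achieving (3) with $Q$ evaluations. We may assume that it uses exactly $Q$, and we treat its output as evaluation $Q+1$.

Apply Theorem 5 with $P=1$, $\beta=\min(\alpha/2,1/12)$ and the largest $q$ satisfying (4). Then $Q\ge q\ge L_\theta(n)-C$. Let $\mathbf A$, $\mathbf D$, $g$ and $e$ be as in its proof, and let $x^0=\mathbf A^{-1}g$.

We continue with a bisection argument near $x^0$. Let $\eta=\alpha/4$. For an $\eta$-Lipschitz function $f:\mathcal H\to\mathbb R$, define
$$\mathbf T_f(x)=\mathbf A\big(x-x^0-f(x)e\big).$$
Since $\|\mathbf Ae\|\le2$, the map $\mathbf T_f-\mathbf D$ is Lipschitz with constant $\beta+2\eta\le\alpha$. So $\mathbf T_f$ has the required RDP.

We maintain a function $f$, a number $\tau$ and an open ball of center $y=x^0+\tau e$ and radius $r$, such that:

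- $f=\tau$ on the ball;
- the ball contains no past evaluation point;
- $\mathbf T_f$ agrees with all past answers.

Then $y$ is a $k$-sparse zero of $\mathbf T_f$. After $q$ evaluations these conditions hold with $f=0$, $\tau=0$ and $r=1/2$.

Given a new point, consider the two open balls with centers $y\pm(\eta r/4)e$ and radius $\eta r/4$. They are disjoint, so one of them misses the point. With the corresponding sign, add to $f$ the function
$$x\mapsto\pm\eta\min\big(r/4,\ (r-\|x-y\|)_+\big).$$
This changes nothing outside the old ball. The new $f$ is $\eta$-Lipschitz on the closure of that ball and on its complement, hence everywhere. It equals $\tau\pm\eta r/4$ on the chosen small ball. We answer with the new $\mathbf T_f$ and pass to that ball.

At the end, the output is at distance at least $\frac12(\alpha/16)^{Q+1-q}$ from the zero $y$. The balls are nested, so $|\tau|\le1/2$ and $\|y\|_{[\theta]}\le2$. Thus (3) forces $(\alpha/16)^{Q+1-q}\le4\varepsilon$, that is,
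$$Q\ge q-1+\frac{\log(1/(4\varepsilon))}{\log(16/\alpha)}.\qquad\square$$

## 6 Example: Nearly Diagonal Linear Systems

Consider $\mathbf Ax=g$ in $\mathbb R^k$, where $g$ is known and $\mathbf A$ is available only through matrix-vector products. Assume that $\mathbf A$ is symmetric and that $\|\mathbf A-\mathbf D\|\le\alpha$ for an unknown diagonal $\mathbf D\succeq\mathbf I$. If $\mathbf D$ were known, the Jacobi-type iteration $x\leftarrow x-\mathbf D^{-1}(\mathbf Ax-g)$ would converge at rate $\alpha$.

**Corollary 11.** *Fix $0<\alpha<1$ and $0<\varepsilon<1$. As $k\to\infty$, the optimal worst-case number of products for a deterministic method on this class is as follows.*

| Quantity to reduce by the factor $\varepsilon$ from its value at $x=0$ | Number of products |
|---|---|
| error $\Vert x-x^\star\Vert$ | $\log_{(1+\sqrt5)/2}\log k+O(1)$ |
| energy $\langle x-x^\star,\mathbf A(x-x^\star)\rangle$ | $\log_{1+\sqrt2}\log k+O(1)$ |
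| residual $\Vert\mathbf Ax-g\Vert$ | $O(1)$ |

*Proof.* The energy lies between $1-\|\mathbf A-\mathbf D\|$ and $1+\|\mathbf A-\mathbf D\|$ times $\|x-x^\star\|_{[1/2]}^2$. The first two upper bounds thus follow from Theorem 4 with $\theta=0$ and $\theta=1/2$, and the third from Lemma 12. For the lower bounds, use Theorem 5 with $\beta$ small enough in terms of $\alpha$ and $\varepsilon$, since the relative error it guarantees tends to $1$ as $\beta\to0$. □

The energy is twice the optimality gap of $\frac12\langle x,\mathbf Ax\rangle-\langle g,x\rangle$, and the value of this function at $x$ is determined by $\mathbf Ax$. The second line is therefore also the deterministic first-order complexity of minimizing these quadratics.

## 7 Conclusion

The distinction that Dupé and Anthoine draw between their two classes of algorithms reflects a real obstruction. An unknown diagonal costs a deterministic method $\log_\varphi\log k$ evaluations, however small the RDP constant. For constants below $1/3$ it costs no more than this, apart from a constant factor on the $\log(1/\varepsilon)$ term. Exact solves are needed neither for linear convergence nor for invariance under sign changes.

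Our constants are not optimized, and the results describe growth rates rather than practical running times. The upper bound for an unknown support does not cover $1/3\le\alpha<1$. We have also not determined the cost when only an unknown multiple of $\mathbf T$ has the RDP. The lower bound applies in both situations.

## A Reducing the Residual for Every $\alpha<1$

**Lemma 12.** *In the setting of Section 5.2, there are $c,C>0$, depending only on $\alpha<1$, with the following property. From any $z\in\mathcal H_{\mathcal S}$, a deterministic procedure finds with at most $C$ evaluations a point $z^+$ such that $\|\mathbf F(z^+)\|\le(1-c)\|\mathbf F(z)\|$.*

*Proof.* Apart from the first two, each evaluation either reduces the residual or improves a guess of $\chi=\operatorname{sign}(d)$. The number of improvements is bounded as in the analysis of the perceptron (Novikoff, 1962). Set
$$\delta=\frac{1-\alpha}8,\quad M=\frac8{\delta^2},\quad\tau=\frac{4\delta^3}{M+2},\quad H=\frac{M+2}\tau,\quad\eta=\frac\delta{2H^2}.$$
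Assume $g=\mathbf F(z)\ne0$. Give $\operatorname{supp}(g)$ the probability $\pi_i=g_i^2/\|g\|^2$, with mean $\mathbb E_\pi$ and $L^2$ norm $\|\cdot\|_\pi$.

To *probe with $w$* means to evaluate $\mathbf F(z-\eta gw)$, write the result as $g-\eta v$, and set $a=v/g$. By (2),
$$\|a-dw\|_\pi\le\alpha\|w\|_\pi,\qquad\text{hence}\qquad\mathbb E_\pi[\chi aw]\ge8\delta\|w\|_\pi^2.\tag{21}$$

*Large entries.* Probe with $w=1$, call the resulting vector $\hat d$, and let $\mathcal B=\{i:|\hat d_i|>M\}$. If $\pi(\mathcal B)\ge\delta^2$, take $z^+=z-(g/\hat d)_{|\mathcal B}$. Its residual is at most
$$\big(\sqrt{1-\delta^2}+2/M\big)\|g\|\le(1-\delta^2/4)\|g\| .$$

So assume $\pi(\mathcal B)<\delta^2$. Since $\|d_{|\mathcal B^c}\|_\pi\le M+1$, every probe with $w$ vanishing on $\mathcal B$ satisfies
$$\|a\|_\pi\le\|v\|/\|g\|\le(M+2)\max_i|w_i|.\tag{22}$$

*Signs.* Start from $u=0$. We maintain $\|u-\chi\|_\pi\le1$, so that $\|u\|_\pi\le2$. Let $\mathcal Z=\{i\notin\mathcal B:|u_i|<\tau\}$.

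If $\pi(\mathcal Z)\ge\delta^2$, probe with $w=\mathbf 1_{\mathcal Z}$. By (21) and (22),
$$\mathbb E_\pi[(\chi-u)aw]\ge8\delta^3-\tau(M+2)=4\delta^3 .$$

Otherwise probe with $w=1/u$ outside $\mathcal B\cup\mathcal Z$ and $w=0$ on it. By Cauchy–Schwarz, $2\|w\|_\pi\ge\mathbb E_\pi[uw]\ge1-2\delta^2$, so $\|w\|_\pi\ge0.48$. On $\mathcal B\cup\mathcal Z$ we have $a=a-dw$, and therefore
$$\mathbb E_\pi[uaw]\le\mathbb E_\pi a+\sqrt2\,\delta\|w\|_\pi .$$
With (21), this gives
$$\mathbb E_\pi[(\chi-u)aw]\ge\delta\|w\|_\pi\big(8\|w\|_\pi-\sqrt2\big)-\mathbb E_\pi a\ge\delta-\mathbb E_\pi a .$$
If $\mathbb E_\pi a\ge\delta/2$, stop at $z^+=z-\eta gw$. Indeed $\langle g,v\rangle=\|g\|^2\,\mathbb E_\pi a$, so (22) gives
$$\|g-\eta v\|^2\le(1-\eta\delta+\eta^2H^2)\|g\|^2=(1-\eta\delta/2)\|g\|^2 .$$

Whenever we do not stop, $\mathbb E_\pi[(\chi-u)aw]\ge4\delta^3$ and $\|aw\|_\pi\le H/\tau$. Replace $u$ by $u+4\delta^3(\tau/H)^2aw$ and repeat. Each update lowers $\|u-\chi\|_\pi^2$ by at least $(4\delta^3\tau/H)^2$. Its initial value is $1$, so the number of updates is bounded in terms of $\alpha$. □

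## B Proof of Theorem 7 (randomization)

**Exact evaluations.** Work on $\mathcal S=\mathcal S(0)$, with $g=\mathbf F(0)$. Let $\omega$ have independent entries, uniform on $[0,2\pi)$. Put $x=\cos\omega$ and $y=\sin\omega$, and define
$$\hat d=\tfrac12x\big(\mathbf F(x)-\mathbf F(-x)\big)+\tfrac12y\big(\mathbf F(y)-\mathbf F(-y)\big),\qquad b^0=-g\,\psi(\hat d).$$
Then $\delta:=\hat d-d=x\xi+y\xi'$, where $\xi=\frac12(\mathbf F(x)-\mathbf F(-x))-dx$ and $\xi'$ is defined likewise from $y$.

By (2), each $\xi_i$ is a $1$-Lipschitz function of $\omega$. It has mean zero, because it changes sign when $\pi$ is added to every angle. We use the Poincaré inequality on the torus: $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ for Lipschitz $f$, as one sees from Fourier series. Applied to $\xi_i$ and then to $\xi_i^2$, it gives $\mathbb E\xi_i^2\le1$ and $\mathbb E\xi_i^4\le5$. The same holds for $\xi'_i$.

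Since $\delta_i^2\le\xi_i^2+\xi_i'^2$, we get $\mathbb E\delta_i^4\le20$, and so $\mathbb E(1+|\delta_i|)^4\le168<13^2$.

Now $|d_i|\le\max(1,|\hat d_i|)(1+|\delta_i|)$. By (9), both $|g_i+d_ib_i^0|$ and $|b_i^0|$ are at most $|g_i/d_i|(1+|\delta_i|)^2$. Hence
$$\mathbb E\|\mathbf F(b^0)\|\le\mathbb E\|g+db^0\|+\mathbb E\|b^0\|\le26\|g/d\|\le26\,U .$$
Taking expectations in (15) and (19), and using (20), proves (5) in expectation. Markov's inequality gives the rest of item 1.

**Inexact evaluations.** Use the sizes of Section 5.1 with $P=1$ and the largest $q$ satisfying (4). We may assume $q\ge1$. Draw each $\mathcal S_t$ uniformly among the subsets of $\mathcal S_{t-1}$ of size $n_t$. Define $\mathbf D_t$, $\mathbf D$, $g$ and $e$ as before, and let $\mathbf T(x)=\mathbf Dx-g$.

Take an algorithm using $q-1$ evaluations and fix its random choices. Consider the run in which its $t$-th point $x^t$ receives the answer $\mathbf D_tx^t-g$, and call the output $x^q$. Each $x^t$ depends only on $\mathcal S_0,\dots,\mathcal S_{t-1}$. The operator $\mathbf D-\mathbf D_t$ vanishes outside $\mathcal S_{t+1}$ and has norm at most $\lambda_t$. Conditioning on the sets that determine the point, and using (6),
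$$\mathbb E\|(\mathbf D-\mathbf D_t)x^t\|^2\le\lambda_t^2\frac{n_{t+1}}{n_{t-1}}\|x^t\|^2\le R^{t-q}\|x^t\|^2\quad(t<q),\qquad\mathbb E\langle x^q,e\rangle^2\le\frac{\|x^q\|^2}R .$$
By Markov's inequality, with probability at least $1-3/(R\beta^2)\ge22/25$, every answer is within $\beta\|x^t\|$ of $\mathbf T(x^t)$ and $|\langle x^q,e\rangle|\le\beta\|x^q\|$.

On this event $\|x^q-e\|\ge1-\beta$. By (8), the relative error is at least $(1-2\beta)/(1+\beta)>1/2$. Let the oracle answer $\mathbf D_tx^t-g$ when this is permitted, and exactly otherwise. On the same event it produces the run above. By averaging, there is a choice of the sets on which the algorithm fails with probability at least $22/25$. So at least $q\ge L_\theta(n)-C(\theta,\beta)$ evaluations are needed. □
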